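\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\crit}{crit}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\title{Optimal Convergence of Spectral Radius Regularization\\ with Clustered Eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sandler, Klabjan and Luo penalize the spectral radius of the Hessian during training and state that their algorithm converges almost surely. Their analysis needs a simple top eigenvalue, gives no rate, and overlooks a batch bias that makes the statement false. We give an algorithm that converges almost surely for the same objective, whatever the multiplicities. For definable losses, bounded iterates converge to a single critical point. The cost adapts to the number $R$ of eigenvalues near the top of the spectrum. With $n$ weights and Hessian noise $\sigma$, an $\eps$-critical point is found using $\tilde O(R(\sigma\eps^{-5}+\eps^{-4}))$ Hessian-vector operations while storing $O(R)$ vectors. We prove a matching lower bound $\Omega(R\sigma\eps^{-5})$ for all randomized algorithms, whenever $\sigma\gtrsim\eps$ and $\log(1/\eps)\lesssim R\le\sigma\eps^{-3}$.
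\end{abstract}

\section{Introduction}

One way to steer a neural network toward a flat minimum is to charge it for curvature. Sandler, Klabjan and Luo \cite{SKL} add to the loss $f$ a penalty on the spectral radius $\rho$ of its Hessian, and minimize
\[
g(w)=f(w)+\mu\max\{0,\rho(w)-K\},\qquad w\in\R^n .
\]
The Hessian is too large to form, so they access it through products with vectors. Their Theorem 4.1 states that stochastic gradient descent, with an eigenvector computed on each batch, makes $g(w_k)$ converge and $\nabla g(w_k)\to0$ almost surely.

There are two obstacles to such a theorem. Pushing down the top eigenvalue tends to make it meet the next ones, and $g$ is generally not differentiable there. Also, the spectral radius of a batch Hessian is a biased estimate of $\rho$. Because of the bias, the stated theorem fails even in dimension one (Proposition \ref{bias}). General-purpose methods overcome both obstacles, but they either work with whole Hessians or need about $\eps^{-8}$ products to reach accuracy $\eps$.

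We show that the cost is governed by the number $R$ of eigenvalues within a fixed distance of the top. Our algorithm follows this cluster with a slowly moving frame of $O(R)$ vectors, and applies variance reduction to the small matrix that represents the Hessian in the frame. Measured network Hessians have only a few large eigenvalues \cite{Sagun}, so $R$ can be far below $n$. We prove the following.

\begin{itemize}
\item The algorithm converges almost surely for the objective $g$, with no spectral assumption. For definable losses, bounded iterates converge to one critical point (Theorem \ref{main}).
\item Without knowing $R$, it reaches an $\eps$-critical point in $\tilde O(R(\sigma\eps^{-5}+\eps^{-4}))$ Hessian-vector operations. The dimension enters only through logarithms (Theorem \ref{main}).
\item Every randomized algorithm needs $\Omega(R\sigma\eps^{-5})$ operations in the range stated in the abstract, even with unlimited memory and free choice of samples (Theorem \ref{lower}). The joint dependence on $R$, $\sigma$ and $\eps$ is therefore optimal up to logarithms.
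\end{itemize}

Section \ref{related} compares these results with earlier ones. Section \ref{algorithm} describes the algorithm, Section \ref{analysis} analyzes it, and Section \ref{lowersec} gives the lower bound. Full proofs are in the appendices.

\section{Related Work}\label{related}

Duchi and Ruan \cite{DR} and Davis et al.\ \cite{DDKL} proved almost sure convergence of stochastic subgradient methods for nonsmooth problems. They need unbiased subgradients, which batches do not provide here. Ruszczy\'nski \cite{Rus} treated an expectation inside a nonsmooth function by tracking the inner map, which for us is the entire Hessian.

The closest rates are those of Zhang and Xiao \cite{ZX} and Tran-Dinh, Pham and Nguyen \cite{TPN} for a convex function of a smooth expectation. In our normalization, their variance-reduced prox-linear methods use $O(\eps^{-5})$ evaluations of the inner map and $O(\eps^{-3})$ of its Jacobian. For $g$, these are full Hessians and full third-derivative tensors, at $n$ and order $n^2$ products each, and the Hessian noise is measured in Frobenius norm. We keep their exponent, replace $n$ by $R$, and measure noise in operator norm. Nonconvex--concave methods such as SAPD+ \cite{SAPD} use $O(\eps^{-6})$ gradients, with an $n\times n$ dual variable in our case. One can avoid matrices by using Oja's method \cite{AL} inside a subgradient method \cite{DD,JNJ}, but this multiplies $\eps^{-4}$ steps by about $\eps^{-4}$ products per step.

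Recent lower bounds include $\eps^{-4}$ for weakly convex functions \cite{LP}, $\eps^{-6}$ for zero-respecting stochastic nonconvex--concave methods \cite{WGY,SX}, and randomized finite-sum bounds \cite{Wu}. Their oracles return whole gradients or subgradients, so they do not count matrix-vector products. Simchowitz, El Alaoui and Recht \cite{SER} count such products for the leading eigenvectors of one fixed matrix.

Several of our tools are borrowed. Restricting an eigenvalue problem to a small subspace is the basis of the spectral bundle method \cite{HR}. We use randomized subspace iteration \cite{HMT}, the recursive estimator of SARAH and SPIDER \cite{SARAH,SPIDER} with the batch schedule of \cite{ZX}, and stochastic mirror descent \cite{NJLS}. The outer analysis follows the theory of random and Taylor-like models \cite{CMS,DIL} and the Kurdyka--\L ojasiewicz method \cite{BST}. The lower bound builds on the hidden chains of Carmon et al.\ \cite{CDHS} and on the idea of Whitney's extension theorem. Products of gates appear in \cite{SX}, and saturated gates with gradual disclosure in \cite{Wu}. What we add is the moving frame, which permits variance reduction while eigenvalues enter and leave the cluster, and a loss whose Hessian forces an algorithm to learn a new matrix of order $R$ many times over.

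\section{Algorithm}\label{algorithm}

\begin{table}[h]
\centering
\begin{tabular}{l|l}
Variable & Definition\\ \hline
$F(w;\xi)$, $f(w)$ & loss on sample $\xi$, and its mean\\
$H(w)$, $\rho(w)$ & Hessian of $f$, and its spectral radius\\
$B(w)$, $B_\xi(w)$ & $\diag(H(w),-H(w),K)$, and its sample version\\
$\gamma$, $R(w)$ & width and size of the top eigenvalue cluster\\
$\theta$ & trust-region radius\\
$V$, $M$ & frame, and estimate of $V^TB(w)V$
\end{tabular}
\caption{Notation}\label{notation}
\end{table}

Table \ref{notation} lists the notation. Fix $\mu>0$ and $K\ge0$. Eigenvalues are ordered $\lambda_1\ge\lambda_2\ge\cdots$, and unmarked norms are Euclidean or operator norms. The matrix $B(w)$ has order $2n+1$, and
\[
g(w)=f(w)+\mu\lambda_1(B(w))-\mu K .
\]
For a freely chosen $\gamma>0$, the cluster size is
\[
R(w)=\#\{i:\lambda_i(B(w))>\lambda_1(B(w))-\gamma\}.
\]
Always $R(w)\le2n+1$. If $\gamma<K$, then also $R(w)\le1+\|H(w)\|_F^2/(K-\gamma)^2$.

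We minimize $g$ over a set $\W$ that is either $\R^n$ or a closed ball about the origin. With $\partial$ the Clarke subdifferential and $N_\W$ the normal cone, define
\[
\crit(w)=\inf\{\|z-w\|+\|p\|:\ z\in\W,\ p\in\partial g(z)+N_\W(z)\}.
\]
This function is 1-Lipschitz and vanishes exactly at critical points. We call $w$ \emph{$\eps$-critical} if $\crit(w)\le\eps$. Up to constants, this is the usual Moreau envelope criterion \cite{DD}.

\subsection{Algorithms}

Algorithm \ref{outer} is a trust-region method organized in epochs. It estimates $V^TB(w)V$ with a large batch at the start of an epoch, and afterwards estimates only the changes. The constants $c_0,c_1$ depend only on $\mu$, $\gamma$ and the derivative bound $L$ of Section \ref{analysis}, where $\sigma$ is also defined. We write $w_k$ for the value of $w$ at the $k$th pass through the inner loop, counted over all epochs.

\begin{algorithm}[ht]
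Choose $w\in\W$ and $\delta\in(0,1)$, and set $\theta=\min\{\gamma/32,1/2\}$\\
\For{epoch $j=1,2,\dots$}{
$\Lambda=\lceil c_0\log(nj/(\delta\theta))\rceil$,\quad $b=\lceil\Lambda/\theta^2\rceil$,\quad $q=\lceil\sigma/\theta\rceil$,\quad $V=0$\\
\For{$t=1,\dots,q$}{
Let $\hat B$ be the (implicit) average of $B_\xi(w)$ over $b$ new samples\\
$P=\mathrm{Filter}(\hat B)$,\quad $V_-=V$,\quad $V=\mathrm{Align}(V_-,P)$\\
\eIf{$t=1$}{$M=$ average of $V^TB_\xi(w)V$ over $q^2b$ new samples}
{Add to $M$ the average of $V^TB_\xi(w)V-V_-^TB_\xi(w_-)V_-$ over $qb$ new samples}
Obtain $(\bar u,\hat m)$ from Algorithm \ref{inner}\\
\eIf{$\hat m\le-2c_1\theta^2$}{Accept: $w_-=w$,\quad $w=w+\bar u$}{Reject: halve $\theta$ and end the epoch}
}}
\caption{Cluster-Tracking Trust Region}\label{outer}
\end{algorithm}

Let $J_\xi u=V^T\,DB_\xi(w)[u]\,V$ and $J=\E J_\xi$. Algorithm \ref{inner} approximately minimizes the model
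\[
m(u)=\ip{\nabla f(w)}{u}+\mu\lambda_1(M+Ju)-\mu\lambda_1(M)
\quad\text{over}\quad \U=\{u:\|u\|\le\theta,\ w+u\in\W\}.
\]

\begin{algorithm}[ht]
$u_1=0$,\quad $Z_0=0$\\
\For{$s=1,\dots,b$}{
$X_s=\exp(Z_{s-1}+M)/\tr\exp(Z_{s-1}+M)$\\
Draw $a_s$ from an orthonormal eigenbasis of $X_s$, with the eigenvalues as probabilities\\
Draw a new sample $\xi_s$ and set $p_s=\nabla F(w;\xi_s)+\mu J_{\xi_s}^*(a_sa_s^T)$\\
$Z_s=Z_{s-1}+M+J_{\xi_s}u_s$,\quad $u_{s+1}=\mathrm{proj}_\U(u_s-\theta^2p_s)$
}
Return $\bar u=\frac1b\sum_{s\le b}u_s$ and $\hat m=\frac1b\sum_{s\le b}\ip{\nabla F(w;\xi_s)}{u_s}+\mu\lambda_1(Z_b/b)-\mu\lambda_1(M)$
\caption{Model Step}\label{inner}
\end{algorithm}

\subsection{Gradients of Regularization Term}

For a smooth symmetric matrix function $A$, the subgradients of $\lambda_1(A(\cdot))$ at $w$ are the vectors $DA(w)^*X$, where $X\succeq0$, $\tr X=1$ and $\ip{X}{A(w)}=\lambda_1(A(w))$. The matrix $X$ must come from the mean Hessian. Algorithm 1 of \cite{SKL} takes it from the current batch, and this changes the limit.

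\begin{proposition}\label{bias}
There is a two-sample problem with $n=1$ that satisfies Assumptions A1--A6 of \cite{SKL} and has smooth $g$, on which their Algorithm 1 with batch size one makes $\nabla g(w_k)$ converge almost surely to a nonzero limit.
\end{proposition}

\subsubsection{Hessian-Vector Operations}

A \emph{query} $(w,v,\xi)$ returns $F$, $\nabla F$, $\nabla^2F\,v$ and $\nabla^3F[v,v]$ at $(w;\xi)$. These are the operations of \cite{SKL}, based on \cite{Pearl}. A sample may be queried repeatedly, as in their power iteration.

Fix a smooth $\varphi:\R\to[0,1]$ that equals 1 on $[-\gamma/4,0]$ and vanishes outside $(-\gamma/2,\gamma)$. Then
\[
\Pi(A)=\varphi(A-\lambda_1(A)I)
\]
is a softened projection onto the top cluster of $A$. Unlike a spectral projection, it is Lipschitz in $A$.

$\mathrm{Filter}(\hat B)$ tries $k=1,2,4,\dots$, capped at $2n+1$. It draws a standard Gaussian matrix $\Omega$ with $k$ columns, computes an orthonormal basis $Q$ for the range of $(\hat B+2LI)^\Lambda\Omega$, and forms $T=Q^T\hat BQ$. It stops when $\lambda_k(T)\le\lambda_1(T)-3\gamma/4$ or $k=2n+1$, and returns $P=Q\,\Pi(T)Q^T$ in factored form. Thus $0\preceq P\preceq I$.

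$\mathrm{Align}(V_-,P)$ starts from $V_-V_-^T=P_-^2$, where $P_-$ is the previous filter, or zero at the start of an epoch. It pads $V_-$ with zero columns until there are at least $2\rank P$ columns, and pads $M$ to match. It returns $V$ of the same size with
\begin{equation}\label{align}
VV^T=P^2,\qquad\|V-V_-\|\le2\|P-P_-\|.
\end{equation}
Appendix \ref{appA} gives the construction and the query costs.

\section{Algorithm Convergence Analysis}\label{analysis}

We use two assumptions. The proofs sketched in this section are completed in Appendix \ref{appB}.

\begin{enumerate}
\item[\textbf{B1}] Each $F(\cdot;\xi)$ is $C^3$, its derivatives are unbiased for those of $f\in C^4$, and $g(w_1)-\inf_\W g\le\Delta<\infty$.
\item[\textbf{B2}] On $\W$, for every $\xi$, the norms of $\nabla F-\nabla f$, $\nabla^2F$, $\nabla^3F$ and $\nabla^4f$ are at most $L$, and $\|\nabla^2F-\nabla^2f\|\le\sigma$.
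\end{enumerate}

We may take $L\ge\max\{K,4\gamma\}$ and $0<\sigma\le2L$. The letter $C$ denotes constants that depend only on $L,\mu,\gamma$, and in query counts also on $\Delta$.

For $c_0$ and $c_1$ large enough, the next three lemmas hold at all steps of epoch $j$, outside an event of conditional probability at most $\delta/(2j^2)$ given the earlier epochs. When they hold, we call the epoch \emph{good}. The first lemma says that the filter finds the cluster.

\begin{lemma}\label{filter}
We have $\|\hat B-B(w)\|\le\theta$. Filter stops with $k\le2R(w)$, and $\|P-\Pi(\hat B)\|\le\theta^2$.
\end{lemma}

Subspace iteration only has to separate eigenvalues a fixed fraction of $\gamma$ apart, so gaps inside the cluster play no role. Next, the model is accurate to second order.

\begin{lemma}\label{model}
For all $u\in\U$, $|g(w+u)-g(w)-m(u)|\le C\theta^2$.
\end{lemma}

An error of order $\theta$ in the frame changes the top eigenvalue only by order $\theta^2$. By \eqref{align}, the frame moves by $O(\theta)$ per step, which keeps the updates of $M$ accurate. Now let $d=g(w)-\min_{u\in\U}g(w+u)$ be the best available decrease.

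\begin{lemma}\label{step}
With $D=g(w)-g(w+\bar u)$, we have $|\hat m+D|\le c_1\theta^2$ and $D\ge d/2-c_1\theta^2$.
\end{lemma}

The proof adds the regret bounds of the two players in Algorithm \ref{inner}. A deterministic lemma then links $d$ to criticality.

\begin{lemma}\label{slope}
For every $c>d/\theta^2$ there are $z\in\W$ and $p\in\partial g(z)+N_\W(z)$ with $\|z-w\|<\theta$, $\|p\|\le2c\theta$ and $g(w)-d\le g(z)\le g(w)$. In particular, $\crit(w)\le\theta+2d/\theta$.
\end{lemma}

\begin{theorem}\label{main}
Under B1 and B2, Algorithm \ref{outer} has the following properties.
\begin{enumerate}
\item[(a)] Almost surely, $g(w_k)$ converges and $\crit(w_k)\to0$. Hence every accumulation point is critical.
\item[(b)] If $f$ is definable in an o-minimal structure, then almost surely on the event that $(w_k)$ is bounded, $\sum_k\|w_{k+1}-w_k\|<\infty$ and $w_k$ converges to a critical point.
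\item[(c)] Let $R=\sup_kR(w_k)$. With probability at least $1-\delta$, the following holds for all $\eps\in(0,1)$. The first rejection with $\theta\le\eps/(1+16c_1)$ occurs at an $\eps$-critical point, after at most
\[
C\,R\,(\sigma\eps^{-5}+\eps^{-4})\log^2\frac{2n}{\delta\eps}
\]
queries. The algorithm stores $O(nR)$ numbers and the sample indices of $\hat B$.
\end{enumerate}
\end{theorem}

Almost surely only finitely many epochs are not good, and after them the algorithm is a descent method. Part (b) covers finite training sets for networks with sigmoid, tanh or softplus activations and squared or cross-entropy loss.

To compare with \cite{SKL}, take a finite average of $C^4$ losses. Impose the horizon condition that $w^Tp>0$ for all $p\in\partial g(w)$ once $\|w\|$ exceeds some radius. This is the subgradient form of their A6. Let $\W$ be a larger ball. Then B1 and B2 hold by compactness, and no critical point lies on the boundary. So the accumulation points are critical for the unconstrained problem. If $g$ is differentiable at them, as \cite{SKL} suppose, upper semicontinuity of $\partial g$ shows that all subgradients at $w_k$ tend to zero. We thus obtain their conclusion without their growth and global Lipschitz conditions A3 and A4. In exchange, our algorithm uses growing batches and takes $L$, $\sigma$ and $\W$ as inputs.

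\section{Lower Bound}\label{lowersec}

\subsection{Setup}

The loss is a finite average of $C^\infty$ functions, $\W=\R^n$ and $w_1=0$. An algorithm chooses each query $(w,v,\xi)$, and finally its output, as any measurable function of the earlier answers and a random seed.

\subsection{Results}

\begin{theorem}\label{lower}
Fix $L,\mu,\Delta>0$, $0\le K<L$ and $0<\gamma\le L/4$. There are $c,C>0$, depending only on these, with the following property. Let
\[
\eps\le c,\qquad C\eps\le\sigma\le L,\qquad C\log(1/\eps)\le R\le\sigma\eps^{-3}.
\]
For every algorithm making at most $cR\sigma\eps^{-5}$ queries, there is a loss with $n\le C\eps^{-6}$ that satisfies B1, B2 and $\sup_wR(w)\le R$, on which the output is $\eps$-critical with probability at most $1/10$.
\end{theorem}

Since $n$ is polynomial in $1/\eps$, this matches Theorem \ref{main}(c) within a factor $O(\log^2(1/\eps))$.

The hard loss has about $1/(\sigma\eps)$ sectors that must be crossed in order. In each sector, the top of the Hessian contains an unknown matrix of order about $R$ and norm about $\eps^2$. Crossing requires weights that correlate with this matrix, which takes about $R\sigma^2\eps^{-4}$ noisy products. The sectors are arranged in a binary tree with geometrically growing length scales, so that the matrix function is the Hessian of a loss with bounded fourth derivative. Appendix \ref{appC} has the proof.

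\section{Conclusion}

Spectral radius regularization admits an almost surely convergent method with no assumption on eigenvalue multiplicity. In the range of Theorem \ref{lower}, its query complexity is $\tilde\Theta(R\sigma\eps^{-5})$, so the price of clustered eigenvalues is linear in their number. We do not claim optimality outside that range, or in the parameters $L,\mu,\gamma,\Delta$. The analysis assumes exact arithmetic, and we have not tested the method experimentally.

\appendix

\section{Hessian-Vector Operations Derivation}\label{appA}

\paragraph{Costs.} The product $B_\xi v$ and the gradient of $v^TB_\xi(\cdot)v$ each take two queries. By polarization, $DB_\xi[u]v$ takes four. If $V$ has $k$ columns, then $V^TB_\xi V$ and $J_\xi u$ take $O(k)$ queries, and $J_\xi^*(aa^T)$ takes two.

\paragraph{The filter is Lipschitz.} Write $\varphi(x)=\int\hat\varphi(t)e^{itx}dt$. For symmetric matrices, $\|e^{itA}-e^{itA'}\|\le|t|\,\|A-A'\|$ and $|\lambda_1(A)-\lambda_1(A')|\le\|A-A'\|$. Since $\int|t\hat\varphi(t)|dt<\infty$,
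\begin{equation}\label{lip}
\|\Pi(A)-\Pi(A')\|\le C\|A-A'\|.
\end{equation}

\paragraph{Alignment.} Let $O=P_-^+V_-$, using the pseudoinverse. Then $V_-=P_-O$, and $OO^T$ projects onto the range of $P_-$. After padding, the kernel of $PO$ has dimension at least $\rank P$. We can therefore choose $Z$, with rows in that kernel, such that $ZZ^T=P(I-OO^T)P$. Set $V=PO+Z$. Since $POZ^T=0$, we get $VV^T=P^2$. Moreover,
\[
\|Z\|=\|(P-P_-)(I-OO^T)\|\le\|P-P_-\|,\qquad\|PO-V_-\|\le\|P-P_-\|.
\]
This proves \eqref{align}. All of these matrices have rank at most $k$, and are computed from thin factors in $O(nk)$ memory without queries.

\section{Convergence Analysis Proofs}\label{appB}

\subsection{Batch Bias}

\begin{proof}[Proof of Proposition \ref{bias}]
Take $\mu=1$, $K=7/8$ and
\[
F(w;1)=\tfrac34w^2-\tfrac14\sin w,\qquad F(w;2)=\tfrac14w^2+\tfrac14\sin w.
\]
Then $f=w^2/2$ and $g=w^2/2+1/8$. Both sample losses are strongly convex, with bounded derivatives of every order from two on. This gives A1, A3, A4 and A6 of \cite{SKL}. Take any step sizes $\alpha_k$ and tolerances satisfying A2 and A5.

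The first sample Hessian is at least $5/4$, and the second lies in $[1/4,3/4]$. So the penalty is applied exactly on the first sample, and the mean update direction is $w+\frac18\cos w$. This function has slope at least $7/8$ and a unique zero $w^*\ne0$. For $e_k=(w_k-w^*)^2$,
\[
\E[e_{k+1}\mid w_1,\dots,w_k]\le(1+C\alpha_k^2)e_k-\tfrac74\alpha_ke_k+C\alpha_k^2 .
\]
By the Robbins--Siegmund theorem, almost surely $e_k$ converges and $\sum\alpha_ke_k<\infty$. As $\sum\alpha_k=\infty$, it follows that $g'(w_k)=w_k\to w^*$.
\end{proof}

\subsection{Accuracy of an Epoch}

We use the matrix Azuma inequality \cite[Theorem 7.1]{Tropp}. If $Y_s$ are symmetric martingale differences of order $k$ with $\|Y_s\|\le y_s$ for constants $y_s$, then
\[
\Pr\Big(\big\|\textstyle\sum_sY_s\big\|\ge t\Big)\le2k\exp\big(-t^2/(8\textstyle\sum_sy_s^2)\big).
\]
It applies to vectors through symmetric dilation. All our matrices can be padded with zeros to order $4n+2$.

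Call an event \emph{rare} if its probability, given the earlier epochs, is at most $Cn^2e^{-\Lambda/C}$, where $C$ does not depend on $c_0$. The next three proofs exclude at most $Cn/\theta$ rare events per epoch. For large $c_0$, their total probability is at most $\delta/(2j^2)$.

\begin{proof}[Proof of Lemma \ref{filter}]
By Azuma's inequality, $\|\hat B-B(w)\|>\theta$ is rare. Let $A=\hat B+2LI$, with eigenvalues $a_1\ge a_2\ge\cdots$ in $[L,3L]$. If $k=2n+1$, then $P=\Pi(\hat B)$ exactly, so consider $k\le2n$.

In an eigenbasis of $A$, split off the first $k$ coordinates, so that $A=\diag(A_1,A_2)$ and $\Omega=(\Omega_1;\Omega_2)$. Each row of $\Omega_1^{-1}$ has norm distributed as $1/|N(0,1)|$, and $\E\|\Omega_2\|_F^2\le Cn^2$. Hence $\|\Omega_2\Omega_1^{-1}\|>1/\iota$ is rare, where $\iota=e^{-\gamma\Lambda/(96L)}$. By taking $c_0$ large, we make $\iota/\theta^2$ as small a constant as needed.

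The range of $Q$ consists of the vectors $(x;\,A_2^\Lambda\Omega_2\Omega_1^{-1}A_1^{-\Lambda}x)$. Suppose $x$ is supported on the first $i\le k$ coordinates. Then the part of this vector on eigenvalues at most $a_i-\gamma/16$ has norm at most
\begin{equation}\label{leak}
\iota^{-1}\big(1-\gamma/(48L)\big)^\Lambda\|x\|\le\iota\|x\|.
\end{equation}
Its Rayleigh quotient is thus at least $(1-\iota^2)(a_i-\gamma/16)$. The min-max principle gives
\[
\lambda_i(\hat B)-\gamma/8\le\lambda_i(T)\le\lambda_i(\hat B),\qquad i\le k.
\]
If $k>R(w)$, then $\lambda_k(T)\le\lambda_1(\hat B)-\gamma+2\theta\le\lambda_1(T)-3\gamma/4$. So Filter stops with $k\le2R(w)$.

When it stops, $a_k\le a_1-5\gamma/8$. Let $E$ be the spectral projection of $A$ for eigenvalues above $a_1-9\gamma/16$, and let $\bar Q=QQ^T$. By \eqref{leak}, $\|(I-\bar Q)E\|\le\iota$. For $A'=\bar QA\bar Q$ this gives $\|A'E-AE\|\le C\iota$. Hence $A'$ is within $C\iota$ of the block diagonal matrix
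\[
A''=AE+(I-E)A'(I-E).
\]
Since $\|E\bar Q(I-E)\|\le\iota$, the second block has eigenvalues at most $a_1-9\gamma/16+C\iota\le a_1-\gamma/2$. Therefore $\Pi(A'')=\Pi(A)=\Pi(\hat B)$. Also $\Pi(A')=P$, because the zero eigenvalues of $A'$ lie at least $L$ below its top. Now \eqref{lip} gives $\|P-\Pi(\hat B)\|\le C\iota\le\theta^2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{model}]
We first bound the error of $M$. For consecutive steps of an epoch, Lemma \ref{filter}, \eqref{lip} and \eqref{align} give $\|V-V_-\|\le C\theta$. As $\|V\|,\|V_-\|\le1$,
\[
\|V^TB_\xi(w)V-V_-^TB_\xi(w_-)V_-\|\le C\theta .
\]
The error $M-V^TB(w)V$ is a sum of martingale differences, one for each sample used to form or update $M$ in this epoch. Stop this sum when the epoch ends or the conclusion of Lemma \ref{filter} first fails. Either is known before the next such samples are drawn. The squared bounds on the differences add up to at most
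\[
\frac{\sigma^2}{q^2b}+q\,\frac{C\theta^2}{qb}\le\frac{C\theta^4}{\Lambda}.
\]
So, outside rare events, $\|M-V^TB(w)V\|\le\theta^2$ at every step.

Next fix $u\in\U$. Let $B'=B(w+u)$ have top eigenvalue $\lambda\ge0$ with unit eigenvector $x$. Since $\|V\|\le1$, we have $\lambda_1(V^TB'V)\le\lambda$. For the reverse bound, $\|B'-\hat B\|\le C\theta$ implies $\|(\hat B-\lambda_1(\hat B)I)x\|\le C\theta$. The part of $x$ on eigenvalues of $\hat B$ below $\lambda_1(\hat B)-\gamma/4$ therefore has squared norm at most $C\theta^2$. With $e=(I-P^2)x$, we obtain
\[
\|e\|^2\le x^Te\le x^T(I-\Pi(\hat B)^2)x+2\theta^2\le C\theta^2 .
\]
Because $V$ has a nontrivial kernel, $\lambda_1(V^TB'V)\ge0$. Testing with $V^Tx$, whose norm is at most 1, gives
\[
\lambda_1(V^TB'V)\ge(x-e)^TB'(x-e)=\lambda-2\lambda x^Te+e^TB'e\ge\lambda-C\theta^2 .
\]
By Taylor's theorem, $\|V^TB'V-M-Ju\|\le C\theta^2$. Thus $|\lambda_1(B(w+u))-\lambda_1(M+Ju)|\le C\theta^2$. Apply this at $u$ and at $0$, and expand $f$ to first order.
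\end{proof}

\begin{proof}[Proof of Lemma \ref{step}]
Write $\nabla f=\nabla f(w)$, $G_s=J_{\xi_s}u_s$ and $e_s=p_s-\nabla f-\mu J^*X_s$. Each of
\[
G_s-Ju_s,\quad\ip{\nabla F(w;\xi_s)-\nabla f}{u_s},\quad\ip{X_s}{G_s-Ju_s},\quad\ip{e_s}{u_s},\quad\theta e_s
\]
is a martingale difference of norm at most $C\theta$. Outside rare events, their averages over $s\le b$ have norm at most $\theta^2$. The first two give $|\hat m-m(\bar u)|\le C\theta^2$.

The function $\Psi(Z)=\log\tr e^Z$ is convex and satisfies $\nabla^2\Psi[G,G]\le\|G\|^2$ \cite{Nes}. Since $X_s=\nabla\Psi(Z_{s-1}+M)$,
\[
\Psi(Z_s)\le\Psi(Z_{s-1}+M)+\ip{X_s}{G_s}+C\theta^2\le\Psi(Z_{s-1})+\ip{X_s}{M+G_s}+C\theta^2 .
\]
Sum over $s$, and use $\lambda_1\le\Psi$ and $\Psi(0)\le\Lambda$. This yields
\begin{equation}\label{dual}
\lambda_1(M+J\bar u)\le\frac1b\sum_s\ip{X_s}{M+Ju_s}+C\theta^2 .
\end{equation}

For $u\in\U$, the projection step satisfies
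\[
2\theta^2\ip{p_s}{u_{s+1}-u}\le\|u_s-u\|^2-\|u_{s+1}-u\|^2-\|u_{s+1}-u_s\|^2 .
\]
Since $\|p_s-\nabla f\|\le C$, we also have
\[
\ip{p_s}{u_s-u_{s+1}}\le\ip{\nabla f}{u_s-u_{s+1}}+C\theta^2+\|u_{s+1}-u_s\|^2/(2\theta^2).
\]
Combining these, summing, and removing the terms $e_s$ gives
\begin{equation}\label{primal}
\frac1b\sum_s\ip{\nabla f+\mu J^*X_s}{u_s-u}\le C\theta^2-\frac{\ip{\nabla f}{u_{b+1}}}b .
\end{equation}
Let $u$ attain $m_*=\min_\U m\le0$. Then $-\ip{\nabla f}{u_{b+1}}\le\mu L\theta-m_*$, and $\ip{X_s}{M+Ju}\le\lambda_1(M+Ju)$. So \eqref{dual} and \eqref{primal} imply
\[
m(\bar u)\le(1-1/b)m_*+C\theta^2\le m_*/2+C\theta^2 .
\]
By Lemma \ref{model}, $|m(\bar u)+D|$ and $|m_*+d|$ are at most $C\theta^2$. Both claims follow for a suitable $c_1$.
\end{proof}

\subsection{Trust-Region Convergence}

\begin{proof}[Proof of Lemma \ref{slope}]
Let $z$ minimize $g(z)+c\|z-w\|^2$ over $w+\U$. Comparison with $w$ gives $g(z)\le g(w)$ and $c\|z-w\|^2\le d$. So the radius constraint is inactive, and $p=2c(w-z)\in\partial g(z)+N_\W(z)$. For the last claim, let $c$ decrease to $d/\theta^2$.
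\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
In a good epoch, Lemmas \ref{step} and \ref{slope} give
\begin{align}
\text{at an accepted step:}&\quad D\ge c_1\theta^2,\quad d\le4D,\quad\theta\crit(w)\le CD;\label{acc}\\
\text{at a rejected step:}&\quad d\le8c_1\theta^2,\quad\crit(w)\le(1+16c_1)\theta.\label{rej}
\end{align}

(a) By the Borel--Cantelli lemma, almost surely all epochs from some point on are good. Consider only those. Then $g(w_k)$ is nonincreasing and bounded below. It has a limit $g_*$, and the accepted decreases $D$ are summable. By \eqref{acc}, only finitely many steps are accepted at each radius. So there are infinitely many rejections, $\theta\to0$, and $\liminf\crit(w_k)=0$ by \eqref{rej}. Since $\crit$ is 1-Lipschitz, an accepted step satisfies
\[
|\crit(w_{k+1})^2-\crit(w_k)^2|\le2\theta\crit(w_k)+\theta^2\le CD .
\]
A rejected step does not move $w$. Hence $\crit(w_k)^2$ converges, and its limit is 0.

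(b) The function equal to $g$ on $\W$ and $+\infty$ elsewhere is definable. It equals $g_*$ on the compact set of accumulation points. We use the uniform Kurdyka--\L ojasiewicz inequality (\cite{BDLS} and \cite[Lemma 6]{BST}). It provides a continuous concave $\phi$, with $\phi(0)=0$ and $\phi'>0$, such that
\[
\phi'(g(z)-g_*)\,\|p\|\ge1\qquad\text{for all }p\in\partial g(z)+N_\W(z),
\]
whenever $z\in\W$ is close enough to that set and $g(z)-g_*$ is positive and small enough.

Consider a late accepted step, and put $a_k=g(w_k)-g_*$, so that $D=a_k-a_{k+1}$. Suppose first that $D\le a_k/8$. Lemma \ref{slope} with $c=8D/\theta^2$ gives $g(z)-g_*\in[a_k/2,a_k]$ and $\|p\|\le16D/\theta$. By concavity,
\[
\theta\le16D\,\phi'(a_k/2)\le32\,[\phi(a_k/2)-\phi(a_{k+1}/2)].
\]
If instead $D>a_k/8$, then $\sqrt{a_k}-\sqrt{a_{k+1}}\ge D/(2\sqrt{a_k})\ge\sqrt{D/32}\ge\theta\sqrt{c_1/32}$. Both bounds telescope. The step lengths are at most $\theta$, so they are summable. The limit is critical by (a).

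(c) With probability at least $1-\delta$, all epochs are good. Criticality follows from \eqref{rej}. At radius $\theta$ there are at most $C\theta^{-2}$ steps and at most $1+C\theta^{-2}/q$ epochs. In particular, $\Lambda\le C\log(2n/(\delta\eps))$ up to the stated rejection. The frames have at most $4R$ columns, which gives the memory bound.

By Appendix \ref{appA}, a step costs $O(R\Lambda b)$ queries for Filter, $O(Rqb)$ to update $M$, and $O(Rb)$ for Algorithm \ref{inner}. Each epoch costs a further $O(Rq^2b)$. Since $q\le1+\sigma/\theta\le C/\theta$, the total at radius $\theta$ is at most
\[
CR\Lambda^2q\,\theta^{-4}\le CR\Lambda^2(\sigma\theta^{-5}+\theta^{-4}).
\]
Summing over the geometric sequence of radii completes the proof.
\end{proof}

\section{Lower Bound Proofs}\label{appC}

Auxiliary symbols in this appendix are independent of those above. Constants may depend on the fixed parameters of Theorem \ref{lower}. The constant $C_0$ is universal.

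\subsection{Construction}

\paragraph{Parameters.} Let $\eta=2^{-18}$, $\tau=10^{-7}$ and $\kappa=(K+L)/2$. We will choose a small constant $\beta$ and then a large constant $C_1$. Take integers $J$ and $l_*$ with
\[
\theta=2^{-J}\in[C_1\eps,2C_1\eps),\qquad2^{l_*}\le\sigma/(L\theta)<2^{l_*+1}.
\]
The hypotheses give $0\le l_*\le J$. Put $\varsigma=2^{l_*}/\theta$. There will be $N=(200\varsigma)^2$ samples.

Choose positive integers $r\le\theta^{-2}$ and $k\le2^{l_*}$, and set $d=C_2kr$ for a large universal integer $C_2$, so that
\[
cR\le kr\qquad\text{and}\qquad d+kr+1\le R .
\]
This is possible because $R\le\sigma\eps^{-3}\le C2^{l_*}\theta^{-2}$. The lower bound on $R$ makes $d/\log(1/\theta)$ as large a constant as we wish. Put $\alpha=\sqrt r/10\le1/\theta$.

Define length scales by
\[
s_l=\max\{(3/2)^l,\,2^{l_*}3^{l-l_*}\}\quad(l\le l_*),\qquad s_l=2^{l_*}(3/2)^{l-l_*}\quad(l\ge l_*).
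\]
Then $s_0=1$, $s_{l_*}=2^{l_*}$, $s_l\le2^l$, $3/2\le s_{l+1}/s_l\le3$ and $\sum_ls_l2^{-l}\le11$. Set $D_1=7$ and $D_{l+1}=2D_l+12s_l$. It follows that $D_l=O(2^l)$.

\paragraph{Random data.} Take a complete binary tree with leaves $1,\dots,\theta^{-2}$ at level 0 and root at level $2J$. The left and right children of $\nu$ are $\nu0$ and $\nu1$. Nodes at level $l_*$ are \emph{sectors}. The first $k$ leaves under each sector are \emph{locked}.

Each node has a uniform unit vector $u_\nu\in\R^d$. Each sector has $d\times kr$ matrices $U^\nu,Z^\nu_1,\dots,Z^\nu_N$ with $N(0,1/d)$ entries. All of these are independent. Split $U^\nu$ into $k$ blocks $U_i$ of $r$ columns, one for each locked leaf $i$ of the sector. On $\R^{kr}\oplus\R^d$, define
\[
S(U)=\begin{pmatrix}0&U^T\\U&0\end{pmatrix},\qquad S^\nu_\xi=S(U^\nu+\varsigma Z^\nu_\xi),\qquad\bar S^\nu=\frac1N\sum_\xi S^\nu_\xi .
\]
Let $S_i$ be $S(U^\nu)$ with every block except $U_i$ set to zero. Let $E_i$ project onto the $r$ coordinates that index the columns of $U_i$. For an unlocked leaf, put $E_i=0$.

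Let $\mathcal E$ be the event that, in every sector, the singular values of $U^\nu$ lie in $[0.9,\sqrt{1+\eta}]$, each $\|Z^\nu_\xi\|\le2$, and $\|\sum_\xi Z^\nu_\xi\|\le2\sqrt N$. The singular values of such a Gaussian matrix are within $\sqrt{kr/d}+t$ of 1, except with probability $2e^{-dt^2/2}$ \cite{DS}. A union bound gives $\Pr(\mathcal E)\ge0.95$. On $\mathcal E$,
\begin{equation}\label{good}
\|\bar S^\nu-S(U^\nu)\|\le0.01,\qquad\|S^\nu_\xi-\bar S^\nu\|\le4\varsigma,\qquad\|S_i\|_F\le2\sqrt r .
\end{equation}

\paragraph{The matrix function.} The variable $x$ consists of a vector $x_\nu\in\R^d$ for each node and one symmetric matrix $W$ of order $d+kr$, measured in Frobenius norm. Fix a smooth $\psi$ with $\psi=0$ on $(-\infty,1/3]$, $\psi=1$ on $[1/2,\infty)$ and $0\le\psi'\le7$. Put $h(z)=4z\psi(2z)$. Then $h$ is nondecreasing, $h=0$ for $z\le1/6$, and $h'=4$ for $z\ge1/4$.

For $\nu$ at level $l$, define
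\[
\zeta_\nu(v)=\frac{\ip{u_\nu}{v}}{\sqrt{1+\|v\|^2}},\qquad z_\nu=\zeta_\nu(x_\nu/s_l),\qquad p_\nu=\psi(z_\nu).
\]
One should read $p_\nu=1$ as saying that subtree $\nu$ is finished. Define weights by $\omega_{\rm root}=1$, $\omega_{\nu0}=(1-p_{\nu0})\omega_\nu$ and $\omega_{\nu1}=p_{\nu0}\omega_\nu$. They sum to 1 on each level. Put $\pi_\nu=p_{\nu1}$ at an internal node, $\pi_i=1$ at an unlocked leaf, and
\[
\pi_i=\psi(30t_i),\qquad t_i=\frac{\ip{S_i}{W}}{\sqrt r\sqrt{1+\|W\|_F^2}}
\]
at a locked leaf. Set
\[
a_\nu=-4\tau s_l\pi_\nu(1+z_\nu)I+
\begin{cases}E_\nu,&l=0,\\-[D_lp_{\nu0}+\tau s_{l-1}h(z_{\nu0})]I,&l\ge1,\end{cases}
\]
and add $\bar S^\nu$ to $a_\nu$ if $\nu$ is a sector. Let $A^{(l)}=\sum_{\nu\text{ at level }l}\omega_\nu a_\nu$ and $A=\sum_lA^{(l)}$. Define $A_\xi^{(l)}$ in the same way, with $S^\nu_\xi$ in place of $\bar S^\nu$.

\paragraph{The loss.} Fix a smooth compactly supported $\chi:[0,\infty)\to[0,1]$ with $\chi=1$ on $[0,9]$ and $t|\chi'(t)|\le1/2$. For $y\in\R^{kr+d}$, put
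\[
Y(y)=\tfrac12\chi(\|y\|^2)yy^T,\qquad\Gamma(x)=\tfrac12\|W\|_F^2+\sum_\nu\frac{\tau\|x_\nu\|^2}{2s_{l(\nu)}},
\]
where $l(\nu)$ is the level of $\nu$. The weights are $w=(x,y)$, so $n=O(R\theta^{-2}+R^2)\le C\eps^{-6}$. The sample losses are
\begin{align*}
F(x,y;\xi)={}&\frac\kappa2\|y\|^2+\mu\beta\,\Gamma(x)-\beta\theta\alpha\,\chi(\|W\|_F^2)\ip{W}{Y(y)}\\
&+\beta\theta^4\sum_{l=0}^{2J}s_l^2\Big\langle A_\xi^{(l)}\Big(\frac x\theta\Big),\,Y\Big(\frac y{\theta s_l}\Big)\Big\rangle .
\end{align*}

\subsection{Smoothness}

\begin{lemma}\label{admissible}
On $\mathcal E$, for small enough $\beta$, the loss satisfies B1, B2 and $\sup_wR(w)\le R$. The function $g(x,\cdot)$ is even and $\kappa/2$-strongly convex, and
\begin{equation}\label{slice}
g(x,0)=\mu(\kappa-K)+\mu\beta\theta^2\,\Phi(x/\theta),\qquad
\Phi(x)=\Gamma(x)+\lambda_1\big(A(x)-\alpha\chi(\theta^2\|W\|_F^2)W\big).
\end{equation}
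\end{lemma}

\begin{proof}
All $O(\cdot)$ constants in this proof are universal. Fix a level $l$, a point and a unit direction. For a scalar or matrix function $a$, let $[a]=\sum_{j=0}^4s_l^j\|a^{(j)}\|/j!$, with derivatives taken in that direction. By the Leibniz rule, $[\cdot]$ is submultiplicative.

The map $v\mapsto v/\sqrt{1+\|v\|^2}$ is 1-Lipschitz, and its derivatives are bounded independently of dimension. So a node $\nu$ at level $l'\ge l$ has $[p_\nu]+[1-p_\nu]\le1+O(s_l/s_{l'})$. Descending from the root gives
\[
\sum_{\nu\text{ at level }l}[\omega_\nu]\le\prod_{l'\ge l}\big(1+O((2/3)^{l'-l})\big)=O(1).
\]
Also $[a_\nu]=O(2^l)$ at level $l$, by \eqref{good} and $s_l\le3s_{l-1}$. Hence $\|D^jA^{(l)}\|=O(2^ls_l^{-j})$ for $j\le4$.

The map $Y$ and its first four derivatives are $O(1)$ in nuclear norm. So the $j$th derivative of the sum over levels in $f$ is $O(\beta\theta^{4-j}\sum_l2^ls_l^{2-j})$. For $j=2,3,4$ this is $O(\beta)$, because
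\[
\theta^2\sum_{l\le2J}2^l\le2,\qquad\theta\sum_{l\le2J}(4/3)^l\le4,\qquad\sum_l(8/9)^l\le9 .
\]
The term containing $\ip{W}{Y(y)}$ obeys the same bound, as $\theta\alpha\le1$. Thus $f-\kappa\|y\|^2/2-\mu\beta\Gamma$ has derivatives of orders 2, 3 and 4 bounded by $C_0\beta$.

Only level $l_*$ contributes to $F-f$. For $j=1,2,3$, its $j$th derivative is at most
\[
C_0\beta\varsigma\,\theta^{4-j}s_{l_*}^{2-j}=C_0\beta(\theta2^{l_*})^{3-j}\le C_0\beta(\sigma/L)^{3-j}.
\]
Since $\kappa<L$ and $0\preceq\nabla^2\Gamma\preceq I$, B2 holds for small $\beta$. Moreover, $H(w)$ has $d+kr$ eigenvalues within $C_0\beta$ of $\kappa$, and the others have modulus at most $(\mu+C_0)\beta$. As $\gamma\le\kappa/2$, we get $R(w)\le d+kr+1\le R$.

The loss $f$ is even in $y$, and hence so is $g$. The penalty is a maximum of functions whose Hessians have norm at most $\mu C_0\beta$. So $g(x,\cdot)$ is strongly convex with modulus $\kappa-(1+\mu)C_0\beta\ge\kappa/2$. At $y=0$, the Hessian is block diagonal, with blocks $\mu\beta\nabla^2\Gamma$ and
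\[
\kappa I+\beta\theta^2A(x/\theta)-\beta\theta\alpha\chi(\|W\|_F^2)W .
\]
For small $\beta$, the eigenvalues of the second block exceed both $K$ and $\mu\beta$. This gives \eqref{slice}.

Finally, $\|A\|=O(\theta^{-2})$ and $\frac12\|W\|_F^2-\alpha\|W\|_F\ge-\theta^{-2}/2$. So $\Phi(0)-\inf\Phi=O(\theta^{-2})$. Since $g(x,y)\ge g(x,0)$, the initial gap is $O(\mu\beta)$, which is at most $\Delta$ for small $\beta$.
\end{proof}

\subsection{Location of Critical Points}

We first show that a sufficient push moves a node past its threshold.

\begin{lemma}\label{push}
If $\zeta_\nu(v)\le1/2$ and $P\ge4$, then $\|v-P\nabla\zeta_\nu(v)\|\ge1/4$.
\end{lemma}

\begin{proof}
Let $z=\zeta_\nu(v)$, $a=\sqrt{1+\|v\|^2}$ and $e=au_\nu-v$. Direct computation gives
\[
\ip{e}{v}=1-a^2(1-z),\qquad\ip{e}{\nabla\zeta_\nu(v)}=1-z^2-z/a^2 .
\]
For $0\le z\le1/2$, the second quantity is at least $1/4$, so $\ip{e}{v-P\nabla\zeta_\nu}\le-a^2/2$. For $z<0$, this inner product is at most $-a^2+(1-|z|)-4(1-z^2)\le-a^2$. Now use $\|e\|\le2a$ and $a\ge1$.
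\end{proof}

\begin{lemma}\label{landscape}
On $\mathcal E$, if $\Phi$ has a subgradient of norm at most $\tau/8$ at $x$, then $z_{\rm root}(x)>1/2$.
\end{lemma}

\begin{proof}
Let $X\succeq0$, with $\tr X=1$, be the maximizing matrix that represents the subgradient.

\emph{Step 1: all pushes are nonnegative.} Put $A_i=a_i$ at leaves and $A_\nu=a_\nu+(1-p_{\nu0})A_{\nu0}+p_{\nu0}A_{\nu1}$ otherwise. Then $A=A_{\rm root}$. By induction, $A_\nu$ at level $l$ is a convex combination of matrices $E_i$ or $E_i+\bar S^{\nu'}$, each of norm at most 3, plus a multiple of $I$ with coefficient in $[6-D_{l+1},0]$. Hence $A_{\nu1}-A_{\nu0}\preceq D_lI$.

The matrix $A$ depends on $x_\nu$ only through $z_\nu$. For an internal node $\nu$ at level $l$,
\begin{align*}
\partial A/\partial z_{\nu0}&=\omega_\nu\psi'(z_{\nu0})(A_{\nu1}-A_{\nu0}-D_lI)-\tau s_{l-1}[\omega_\nu h'(z_{\nu0})+4\omega_{\nu0}\pi_{\nu0}]I,\\
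\partial A/\partial z_{\nu1}&=-4\tau[s_l\omega_\nu\psi'(z_{\nu1})(1+z_\nu)+s_{l-1}\omega_{\nu1}\pi_{\nu1}]I,
\end{align*}
and $\partial A/\partial z_{\rm root}=-4\tau s_{2J}\pi_{\rm root}I$. So the numbers $P_\nu=-\ip{X}{\partial A/\partial z_\nu}/(\tau s_{l(\nu)})$ satisfy
\[
P_\nu\ge4\omega_\nu\pi_\nu,\qquad P_{\nu0}\ge\omega_\nu h'(z_{\nu0}).
\]
The $x_\nu$ component of the subgradient is $\tau(v-P_\nu\nabla\zeta_\nu(v))$, where $v=x_\nu/s_{l(\nu)}$. By Lemma \ref{push},
\begin{equation}\label{implies}
P_\nu\ge4\quad\Longrightarrow\quad z_\nu>1/2 .
\end{equation}

\emph{Step 2: a locked leaf $i$ with $\omega_i=1$ has $\pi_i=1$.} Let $\nu$ be its sector, and write $S=S(U^\nu)$. As a function of $W$, the matrix $A$ equals $E_i+\bar S^\nu$ plus a multiple of $I$. The coefficient of $I$ has gradient of norm at most $8\tau\cdot7\cdot30\cdot2$. The $W$ component of the subgradient therefore gives
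\[
W=\alpha\big[\chi X+2\theta^2\chi'\ip{X}{W}W\big]+e,\qquad\|e\|_F\le10^{-3},
\]
with $\chi$ and $\chi'$ evaluated at $\theta^2\|W\|_F^2$. The bracket has Frobenius norm at most 2. Hence $\theta\|W\|_F<3$, the cutoff is inactive, and $W=\alpha X+e$.

Let $O$ be the $d\times r$ polar factor of $U_i$, and let $I_i$ be the $kr\times r$ matrix that selects block $i$. Put $Q=(I_i;O)/\sqrt2$ and $X_0=QQ^T/r$. Then $X_0\succeq0$, $\tr X_0=1$, $\alpha\|X_0\|_F=0.1$ and $\ip{X_0}{E_i+S}\ge0.5+0.9$. Since $X$ maximizes $\ip{\cdot}{E_i+\bar S^\nu-\alpha W}$, \eqref{good} gives
\[
\ip{X}{E_i+S}\ge1.38+\alpha\ip{X-X_0}{W}\ge1.38+\|W\|_F^2-0.101\|W\|_F\ge1.37 .
\]
The left side is at most $2.1$, so $\|W\|_F\le1$. The matrices $E_i$ and $S-S_i$ act on orthogonal subspaces, so $\lambda_1(E_i+S-S_i)\le1.1$. Thus $\ip{X}{S_i}\ge0.27$, and
\[
t_i\ge\frac{0.027-0.002}{\sqrt2}>\frac1{60}.
\]
Therefore $\pi_i=1$.

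\emph{Step 3: $\omega_\nu=1$ implies $z_\nu>1/2$.} We use induction on the level. At a leaf, the claim follows from Step 2 and \eqref{implies}. Let $\nu$ be internal with $\omega_\nu=1$. If $z_{\nu0}\le1/3$, then $\omega_{\nu0}=1$, and the induction hypothesis gives a contradiction. So $h'(z_{\nu0})=4$, and \eqref{implies} gives $z_{\nu0}>1/2$. Then $\omega_{\nu1}=1$, so $z_{\nu1}>1/2$ by induction. Thus $\pi_\nu=1$, and \eqref{implies} gives $z_\nu>1/2$. The lemma is the case of the root.
\end{proof}

\begin{lemma}\label{transfer}
On $\mathcal E$, for large enough $C_1$, every $\eps$-critical point $(x,y)$ of $g$ has $z_{\rm root}(x/\theta)>1/6$.
\end{lemma}

\begin{proof}
There is a point $(x',y')$ within $2\eps$ of $(x,y)$ at which $g$ has a subgradient of norm at most $2\eps$. Let $\ell=(1+\mu)L$. The function $g+\ell\|\cdot\|^2/2$ is convex, because $g$ is a maximum of $\ell$-smooth functions. So the $y$ component of this subgradient is a subgradient of $g(x',\cdot)$. By Lemma \ref{admissible}, $\|y'\|\le4\eps/\kappa$ and $g(x',y')\ge g(x',0)$. The subgradient inequality now gives, for all $\tilde x$,
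\[
g(\tilde x,0)\ge g(x',0)-2\eps\|\tilde x-x'\|-\tfrac\ell2\|\tilde x-x'\|^2-C\eps^2 .
\]
Let $x^+$ minimize $g(\cdot,0)+\ell\|\cdot-x'\|^2$. Comparison with $x'$ shows that $\|x^+-x'\|\le C\eps$. Also, $2\ell(x'-x^+)$ is a subgradient of $g(\cdot,0)$ at $x^+$. By \eqref{slice}, $\Phi$ has a subgradient at $x^+/\theta$ of norm at most $C\eps/(\mu\beta\theta)$.

For large $C_1$, this norm is at most $\tau/8$ and $\|x^+-x\|/\theta<1/3$. Apply Lemma \ref{landscape} and the fact that $z_{\rm root}$ is 1-Lipschitz.
\end{proof}

\subsection{Counting Queries}

\begin{proof}[Proof of Theorem \ref{lower}]
Fix the random seed of an algorithm that makes
\[
T\le\tfrac\eta4\,kr\,2^{l_*}\theta^{-4}
\]
queries. The right side is at least $cR\sigma\eps^{-5}$. We run the algorithm against a simulated oracle, and then show that the true oracle usually gives the same answers.

\emph{The simulation.} The simulator keeps a frontier leaf $i$, initially 1. A node is \emph{hidden} if its last leaf is at least $i$. Queries are answered using the formula for $F$, with $z_\nu$ and $\pi_\nu$ replaced by zero at all hidden nodes.

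In this formula, every node that lies entirely to the right of $i$ has weight zero. Indeed, its lowest common ancestor with $i$ has a hidden left child. In particular, later sectors do not appear. The sector $\nu$ containing $i$ enters through the scalar $y^TS^\nu_\xi y$ and through its blocks before $i$. Given those blocks and the data of the earlier sectors and non-hidden nodes, the answer to $(w,v,\xi)$ is therefore determined by $S^\nu_\xi y$ and $S^\nu_\xi v_y$, where $v_y$ is the $y$ component of $v$.

The simulator reveals these two vectors. They consist of at most $4d$ linear measurements $\ip{Q}{U^\nu+\varsigma Z^\nu_\xi}$. By Gram--Schmidt, we may take the matrices $Q$ used with each pair $(\nu,\xi)$ to be orthonormal, dropping redundant ones. The \emph{load} of a locked leaf $j$ is $\varsigma^{-2}\sum\|Q_j\|_F^2$, summed over the measurements made so far in its sector, where $Q_j$ is block $j$ of $Q$.

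Before each query, and before the output, the simulator advances the frontier for as long as the frontier leaf is unlocked or has load above $\eta dr$. On passing a leaf, it reveals the leaf's block, if any, and the vectors $u_\nu$ of the nodes that cease to be hidden. On leaving a sector, it reveals all data of that sector.

There are $k\theta^{-2}2^{-l_*}$ locked leaves. Their total load is at most
\[
4dT\varsigma^{-2}\le\eta dr\cdot k\theta^{-2}2^{-l_*}.
\]
So the frontier never passes all of them, and the root stays hidden.

\emph{Conditional laws.} Every measurement and every decision to reveal is a function of the information revealed earlier. Given that information, the hidden vectors $u_\nu$ are therefore still uniform. Each new measurement carries fresh $N(0,\varsigma^2/d)$ noise, because its $Q$ is orthogonal to those used before with the same $Z^\nu_\xi$. By Bayes' formula, the unrevealed blocks of $\sqrt d\,U^\nu$ are jointly Gaussian. Their precision matrix $\mathcal P$ is the corresponding principal submatrix of $I+\varsigma^{-2}\sum Q\otimes Q$.

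We have $2I-\mathcal P\preceq\mathcal P^{-1}\preceq I$. Put $p=dr$. At each query and at the output, the frontier block $G=\sqrt d\,U_i\in\R^p$ is thus Gaussian, with some mean $\bar G$ and a covariance $\Sigma$ satisfying
\[
\Sigma\preceq I,\qquad\tr\Sigma\ge(1-\eta)p .
\]

\emph{Lucky guesses are unlikely.} Call a query point or output $(x,y)$ \emph{lucky} if, at $x/\theta$, some hidden node has $z_\nu\ge1/6$ or the frontier has $t_i\ge1/90$. For each hidden node, the first event has conditional probability at most $e^{-d/72}$, by the bound for spherical caps.

The second event implies $\ip{G}{Q'}\ge\sqrt p/128$, for a matrix $Q'$ that is determined by the point and has $\|Q'\|_F\le1$. If $\|\bar G\|\le\sqrt p/256$, the Gaussian tail bound makes its conditional probability at most $e^{-cp}$. Otherwise, conditionally,
\[
\E\|G\|^2\ge(2^{-16}+1-\eta)p=(1+3\eta)p .
\]
The Euclidean norm $\|G\|$ is a 1-Lipschitz function of a standard Gaussian vector, so its variance is at most 1 and it has Gaussian tails about its mean. Hence $\|G\|^2\le(1+\eta)p$ has conditional probability at most $e^{-cp}$. But this last inequality holds on $\mathcal E$. In both cases, the probability that $\mathcal E$ holds and $t_i\ge1/90$ is at most $e^{-cd}$, with $c$ universal.

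The numbers of queries and nodes are polynomial in $1/\theta$, and $d/\log(1/\theta)$ is large. By a union bound, with probability at least $0.9$, the event $\mathcal E$ holds and no point is lucky.

\emph{The true oracle.} Near a point that is not lucky, $p_\nu=h(z_\nu)=0$ at all hidden nodes. So the true and simulated weights agree. A hidden internal node has a hidden right child, and so $\pi_\nu=0$. The frontier has $\pi_i=0$, and later leaves have weight zero. Hence every $A^{(l)}_\xi$ agrees with its simulated version near the point, and so do the answers.

By induction over the queries, the true and simulated runs coincide when no point is lucky. The output then has $z_{\rm root}<1/6$. On $\mathcal E$, it is not $\eps$-critical, by Lemma \ref{transfer}. Averaging over the seed and the random data, some fixed instance in $\mathcal E$ makes the algorithm fail with probability at least $0.9$. By Lemma \ref{admissible}, this instance has the required properties.
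\end{proof}

\end{document}
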